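\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Vc}{V^{\mathrm{c}}}

\begin{document}
\title{False Alarms in a Forest: The Price of Conclusive Bad News}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private Bayesian persuasion with a binary state, binary actions and a monotone sender's utility, the sender never needs to randomize in the good state. Bad news can thus be taken to be \emph{conclusive}. This fails when the receivers form a rooted forest and each of them observes the signals of his subordinates: the sender may then profit from \emph{false alarms}, which make receivers reject a good product. We ask how much false alarms are worth.

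We bound the worst-case ratio, over priors and persuasion thresholds, between the optimal value and the value of the best conclusive scheme. For forests with $n$ receivers, the ratio is $\Theta((\log n)^{1/4})$ for submodular utilities, $\Theta(\log n/\log\log n)$ for XOS and for subadditive utilities, and exactly $n$ for supermodular and for symmetric utilities. For forests of depth at most $h\ge1$ and any size, the three ratios are $\Theta(\sqrt h)$, $\Theta(h)$ and infinite, respectively. For modular utilities, the ratio lies between $2$ and $e+1$, and the upper bound holds for every partial order on the receivers. As a consequence, one minimum cut computation gives a $\frac1{e+1}$-approximation for binary-state modular persuasion under any hierarchy, forest or not.
\end{abstract}

\section{Introduction}\label{sec:intro}
An inspection that a sound product always passes is easy to explain and to audit, since a single failure settles the matter. Such inspections are also all that a sender needs when she addresses binary-action receivers privately about a binary state~\cite{AB}, and the algorithms for private persuasion start from this fact~\cite{BB}. This paper determines how much of the sender's power these inspections retain when their results travel up an organization.

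\paragraph{A leading example.} A vendor offers a software product to the managers of a company and runs a trial for each of them. Every manager also reads the trial reports of the people below him. Suppose that a skeptical engineer reports to a lenient director. To convince the engineer, the vendor needs a trial that a bad product nearly always fails. If a good product never fails it, then each failure loses the director as well. The vendor can avoid this by letting a good product fail occasionally. She gives up a few sales to the engineer, and in return the director no longer regards a failure as proof.

\paragraph{The model.} We work in the model of Zabarnyi~\cite{Zab}. The state is good or bad, and each of $n$ receivers adopts if his posterior reaches his own threshold. The sender's utility is a monotone function of the set of adopters. The receivers form a rooted forest of depth $h$, and each of them sees the signals sent to his subtree. We call a signaling scheme \emph{conclusive} if it sends a fixed vector of signals in the good state. As far as value is concerned, this is the same as forbidding \emph{false alarms}, that is, requiring that a receiver who ever adopts always adopts a good product (Lemma~\ref{lem:basic}).

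\paragraph{The focus.} Let $V^*$ be the sender's optimal value and $\Vc$ her optimal value over conclusive schemes. We call $V^*/\Vc$ the \emph{price of conclusiveness}. It equals $1$ under private signaling and is at most $2$ under public signaling.\footnote{Let $\psi(p)$ be the sender's utility at a common posterior $p$. As $\psi$ is monotone and $p$ averages to the prior $\mu$, we have $\E[\psi(p)]\le\psi(\mu)+\mu\max_{q\ge\mu}\psi(q)/q$. Each summand is the value of a conclusive scheme.} One might therefore expect it to be small in forests too. \textbf{How much can a sender who faces a hierarchy gain from false alarms?}

\begin{example}
In Example~1 of~\cite{Zab}, the prior is uniform, a receiver with threshold $1/2$ oversees two receivers with threshold $2/3$, and the sender needs two adopters. The scheme given there has value $5/6$, and it makes each subordinate reject a good product with probability $1/3$. These false alarms are needed. Under a conclusive scheme, whenever two receivers adopt, so does every subordinate who ever adopts. This has probability at most $1/2$ in the bad state, so $\Vc\le3/4$.
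\end{example}

\paragraph{Overview of results.} Table~\ref{tab} answers the question up to constant factors for the four utility classes studied in~\cite{Zab}, and for XOS and subadditive utilities. Thus a hierarchy creates an unbounded demand for false alarms that is absent from both private and public persuasion. The demand appears as soon as the receivers are substitutes, although it then grows only as the fourth root of $\log n$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Sender's utility & $n$ receivers & Depth at most $h$ ($h\ge1$) & Reference\\
\midrule
Modular & in $[2,e+1]$ & in $[2,e+1]$ & Proposition~\ref{pro:mod}\\
Submodular & $\Theta((\log n)^{1/4})$ & $\Theta(\sqrt h)$ & Theorem~\ref{thm:submod}\\
XOS; subadditive & $\Theta(\log n/\log\log n)$ & $\Theta(h)$ & Theorem~\ref{thm:subadd}\\
Supermodular; symmetric & $n$ & $\infty$ & Proposition~\ref{pro:general}\\
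\bottomrule
\end{tabular}
\caption{The supremum of $V^*/\Vc$ over forests, priors, thresholds and monotone utilities with $u(\emptyset)=0$, for $n\ge2$.}\label{tab}
\end{table}

The modular bound does not need the forest property, and it is algorithmic. It gives a polynomial-time $\frac1{e+1}$-approximation of $V^*$ under any hierarchy, and a $\frac1e$-approximation if no threshold is below the prior. We know of no earlier constant-factor guarantee for this problem on general hierarchies. The submodular and subadditive upper bounds are existence results. Our lower bounds use small priors, as unbounded lower bounds must: full revelation is conclusive, so the price is at most $1/\mu$ when the good state has prior probability $\mu$.

\paragraph{Our methodology.} The obstacle to a conclusive scheme is an \emph{inversion}, a lenient receiver placed above a skeptical one. Our key Lemma~\ref{lem:interval} extracts from any scheme a subinterval of $[0,1]$ for each receiver. Inverted receivers get disjoint intervals, ordered by the hierarchy, and the lengths control the probability of adoption along chains. The upper bounds then amount to covering the receivers by few sets, each of which a conclusive scheme can serve at a constant loss.

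The fourth root arises as two square roots. Let $K\approx\sqrt{\log n}$. The receivers who can be misled with probability above $2^{-K}$ fall into $K$ scales of skepticism. For the other receivers we cut the forest into about $K$ layers by subtree size, so that within a component of a layer they are misled too rarely to interfere with one another. In both cases the receivers have about $K$ ranks. A decomposition into diagonal strips handles $K$ ranks at a loss of $O(\sqrt K)$.

\subsection{Related Work}
Bayesian persuasion is due to Kamenica and Gentzkow~\cite{KG}. Arieli and Babichenko~\cite{AB} show that conclusive schemes are optimal in private persuasion, and Babichenko and Barman~\cite{BB} use this to reduce the sender's problem to a concave closure. Brooks, Frankel and Kamenica~\cite{BFK} identify the special role of forests among information hierarchies. Computational questions about hierarchies were taken up in~\cite{CGX,BTXZ}.

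The closest work is~\cite{Zab}, which solves the modular and symmetric cases on forests and gives depth-dependent approximations for the supermodular and submodular cases. Its supermodular approximation randomizes in the good state in order to imitate the bad one. Our question comes from that construction and from the example above. The linear program of~\cite{Zab} for modular utilities rests on the forest theorem of~\cite{BFK}, which we do not use.

It is known that garbling the good state can help when homogeneous receivers observe their neighbors in a network. See~\cite[Section~3]{KTZ}, which credits an example to Kerman, Tenev and Tsodikovich. We are not aware of earlier worst-case bounds on this gain. Haghtalab, Qiao and Yang~\cite{HQY} observe that leaked conclusive signals destroy persuasiveness, and they restore it by subsampling and masking. They bound the loss from robustness to unknown leaks, relative to private persuasion, for several utility classes. In our comparison, both schemes face the same known hierarchy.

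Several of our tools are standard. The function $\Phi_i$ below is the usual functional for comparing binary experiments~\cite{Bla}, and Lemma~\ref{lem:interval}(b) is a localized form of the maximal inequality of Ville and Doob. Dividing by a uniform variable in Appendix~\ref{app:mod} is in the spirit of Khintchine's representation of unimodal laws. The last step of Lemma~\ref{lem:glue} follows the familiar analyses of contention resolution~\cite{CVZ} and of the correlation gap~\cite{ADSY}.

\subsection{Paper Outline}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:mod} treats modular utilities. Section~\ref{sec:main} contains the two main theorems, on subadditive and submodular utilities. Section~\ref{sec:general} treats supermodular and symmetric utilities, and Section~\ref{sec:conc} lists open questions. The shorter proofs appear in the appendices.

\section{Preliminaries}\label{sec:prelim}
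The state $\omega\in\{0,1\}$ equals $1$, the good state, with probability $\mu\in(0,1)$. Receiver $i\in[n]$ adopts iff his posterior for $\omega=1$ is at least $t_i\in(0,1]$. The set of adopters is $S$, and the sender gets $u(S)$. \emph{Throughout, $u$ is monotone, $u(\emptyset)=0$ and $u([n])>0$.} Recall that $u$ is \emph{XOS} if it is a maximum of nonnegative modular functions, and \emph{subadditive} if $u(A\cup B)\le u(A)+u(B)$. Submodular functions are XOS, and XOS functions are subadditive~\cite{LLN}. Logarithms are to base $2$.

\paragraph{Hierarchies.} A \emph{hierarchy} is a partial order $\succeq$ on $[n]$. Let $D_i:=\{j:j\preceq i\}$ and $\Up(i):=\{j:j\succeq i\}$. The hierarchy is a \emph{forest} if every $\Up(i)$ is a chain, that is, totally ordered. The depth of $i$ is then $|\Up(i)|-1$, and the depth of the forest is the largest depth of a receiver.

\paragraph{Signaling schemes.} A scheme consists of two distributions $P_0,P_1$ over vectors of $n$ signals, one for each state. We write $\E_0,\E_1$ for the corresponding expectations. The \emph{view} of receiver $i$ is the list of signals sent to $D_i$, and $\mathcal F_i$ is the family of events determined by it. Thus $\mathcal F_j\supseteq\mathcal F_i$ whenever $j\succeq i$. The \emph{value} of a scheme is $\mu\E_1[u(S)]+(1-\mu)\E_0[u(S)]$, and $V^*$ is its supremum.

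We may assume that there are finitely many signals. Indeed, replace each signal by the action of its addressee. The new view of a receiver is a function of his old view and determines his old action, so his action does not change.

Define the \emph{persuasion level} $\rho_i:=\frac{\mu(1-t_i)}{(1-\mu)t_i}$. For a given $\mu$, every $\rho_i\ge0$ comes from some threshold, so we describe instances through persuasion levels. Receiver $i$ adopts on a view $\sigma$ iff $P_0(\sigma)\le\rho_iP_1(\sigma)$. Therefore
\begin{equation}\label{eq:obey}
P_0(E)\le\rho_iP_1(E)\quad\text{for every }E\in\mathcal F_i\text{ on which $i$ adopts,}
\end{equation}
and in particular $P_0(i\in S)\le\rho_i$.

\paragraph{Conclusive schemes.} A scheme is \emph{conclusive} if $P_1$ is a point mass, and $\Vc$ is the supremum of the values of such schemes. In a conclusive scheme, receiver $i$ \emph{passes} if he has the view that he gets in state $1$. His \emph{pass rate} $r_i$ is the probability that he passes in state $0$. An arbitrary scheme has \emph{no false alarms} if every receiver who adopts with positive probability adopts almost surely in state $1$. The following facts are proved in Appendix~\ref{app:basic}.

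\begin{lemma}\label{lem:basic}
Fix any hierarchy.
\begin{enumerate}[label=(\alph*),nosep]
\item In a conclusive scheme, $i$ adopts iff he passes and $r_i\le\rho_i$. If $j\succeq i$, then $i$ passes whenever $j$ does, so $r_j\le r_i$.
\item For every random set $Z\subseteq[n]$, there is a conclusive scheme in which, in state $0$, each $i$ passes iff $Z\cap\Up(i)\ne\emptyset$. Every $r\in[0,1]^n$ with $r_j\le r_i$ for all $j\succeq i$ is a vector of pass rates.
\item Conclusive schemes have no false alarms, and every scheme with no false alarms has value at most $\Vc$.
\end{enumerate}
\end{lemma}

\paragraph{Measuring information.} Given a scheme, define for $x>0$
\[
\Phi_i(x):=\max_{E\in\mathcal F_i}\big(P_1(E)-P_0(E)/x\big)\in[0,1].
\]
This is nondecreasing in $x$, and $\Phi_j\ge\Phi_i$ whenever $j\succeq i$.

\section{Warm-Up: A Constant Price for Modular Utilities}\label{sec:mod}

\begin{proposition}\label{pro:mod}
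Let $u$ be modular. Under any hierarchy, $V^*\le(e+1)\Vc$, and $V^*\le e\Vc$ if $t_i\ge\mu$ for all $i$. For rational data, an optimal conclusive scheme can be found in polynomial time by one minimum cut computation. On a chain of two receivers, $V^*/\Vc$ can be arbitrarily close to $2$.
\end{proposition}

The idea is to read each $\Phi_i$ as a distribution function. The quantiles of these distributions are ordered along the hierarchy, so after scaling they can serve as pass rates. A uniformly random quantile, common to all the receivers, preserves a constant fraction of each skeptical receiver's probability of adoption. Appendix~\ref{app:mod} gives the details.

\section{The Subadditive and the Submodular Cases}\label{sec:main}
A common random quantile correlates the receivers, which is costly when they are substitutes. The next two theorems determine the part of this cost that cannot be avoided.

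\begin{theorem}\label{thm:subadd}
For subadditive utilities, the supremum of $V^*/\Vc$ is $\Theta(\log n/\log\log n)$ over forest instances with $n$ receivers, and $\Theta(h)$ over forest instances of depth at most $h$, for $h\ge1$. The same holds for XOS utilities, and the lower bounds hold for disjoint unions of chains.
\end{theorem}

\begin{theorem}\label{thm:submod}
For submodular utilities, the supremum of $V^*/\Vc$ is $\Theta((\log n)^{1/4})$ over forest instances with $n$ receivers, and $\Theta(\sqrt h)$ over forest instances of depth at most $h$, for $h\ge1$.
\end{theorem}

\subsection{From Schemes to Intervals}\label{sub:tools}
Until Subsection~\ref{sub:lower}, fix a forest, a subadditive $u$ and an arbitrary scheme. For $B\subseteq[n]$, let $\val(B):=\E_0[u(S\cap B)]$. This function is subadditive in $B$. Let $W$ be the supremum, over conclusive schemes, of the sender's expected utility in state $0$. We have $\Vc\ge(1-\mu)W$, and full revelation gives $\Vc\ge\mu u([n])$. Hence
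\begin{equation}\label{eq:reduce}
\val([n])\le\gamma W\quad\Longrightarrow\quad V^*\le(\gamma+1)\Vc.
\end{equation}
Our simplest way to bound $\val(B)$ is the following implication, valid for $\gamma\ge1$:
\begin{equation}\label{eq:sample}
P_0\big(S\cap B\cap\Up(i)\ne\emptyset\big)\le\gamma\rho_i\ \text{ for all }i\in B\quad\Longrightarrow\quad\val(B)\le\gamma W.
\end{equation}
To see it, apply Lemma~\ref{lem:basic}(a,b) to the set $Z$ that is a $P_0$-sample of $S\cap B$ with probability $1/\gamma$ and is empty otherwise.

Let $\mathcal N:=\{i:\rho_i<1,\ P_0(i\in S)>0\}$. Receivers with $\rho_i\ge1$ adopt when nothing is revealed, so $\val([n]\setminus\mathcal N)\le W$. For $i\in\mathcal N$, the \emph{scale} of $i$ is the power of two $x_i=2^{-k_i}$ with $\rho_i\le x_i<2\rho_i$. Note that $k_i\ge0$. An \emph{inversion} is a pair $j\succ i$ with $x_j>x_i$. Define
\[
\alpha_i:=\Phi_i(x_i),\qquad\beta_i:=\Phi_i(2x_i),\qquad I_i:=(\alpha_i,\beta_i].
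\]

\begin{lemma}\label{lem:interval}
The intervals $I_i$, $i\in\mathcal N$, are nonempty and satisfy the following.
\begin{enumerate}[label=(\alph*),nosep]
\item If $j\succeq i$ and $x_j\ge x_i$, then $\alpha_j\ge\alpha_i$ and $\beta_j\ge\beta_i$. If the pair is an inversion, then $\alpha_j\ge\beta_i$.
\item Let $C\subseteq\mathcal N$ be a chain of receivers of scale $x$, all of whose intervals lie in one interval of length $\lambda$. Then $P_0(S\cap C\ne\emptyset)\le2x\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the monotonicity of $\Phi$, since an inversion has $x_j\ge2x_i$.

For (b), let $i$ be the lowest and $j$ the highest member of $C$. Let $E\in\mathcal F_i$ attain $\Phi_i(x)$, and let $G:=\{S\cap C\ne\emptyset\}$. Split $G\setminus E$ according to the lowest adopter $v\in C$. The part for $v$ belongs to $\mathcal F_v$, and $v$ adopts on it. By~\eqref{eq:obey}, $P_1(G\setminus E)\ge P_0(G\setminus E)/x$. Since $E\cup G\in\mathcal F_j$,
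\[
\beta_j\ \ge\ \Big(P_1(E\cup G)-\frac{P_0(E\cup G)}{x}\Big)+\frac{P_0(E\cup G)}{2x}\ \ge\ \alpha_i+\frac{P_0(G)}{2x}.
\]
Taking $C=\{i\}$ shows that $I_i$ is nonempty. Part (b) then follows from $\beta_j-\alpha_i\le\lambda$.
\end{proof}

Summing part (b) with $\lambda=1$ over the scales $x\le x_i$ gives
\begin{equation}\label{eq:doob}
P_0\big(\text{some }j\in\Up(i)\cap\mathcal N\text{ with }x_j\le x_i\text{ adopts}\big)\le4x_i.
\end{equation}

\paragraph{Wide and narrow receivers.} Fix an integer $M\ge1$. Call $i\in\mathcal N$ \emph{wide} if $|I_i|\ge1/M$, and \emph{narrow} otherwise. Every wide receiver belongs to one of the sets $\{i:l/M\in I_i\}$, $l\in[M]$. None of these sets contains an inversion, so by~\eqref{eq:doob} each satisfies~\eqref{eq:sample} with $\gamma=8$. Thus
\begin{equation}\label{eq:wide}
\val([n])\le(1+8M)W+\val(\{\text{narrow receivers}\}).
\end{equation}
The \emph{cell} of a narrow receiver is $c_i:=\lfloor M\alpha_i\rfloor\in\{0,\dots,M-1\}$, so that $I_i\subseteq[c_i/M,(c_i+2)/M]$. For narrow receivers, Lemma~\ref{lem:interval} gives
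\begin{align}
&c_j\ge c_i\quad\text{whenever }j\succeq i\text{ and }x_j\ge x_i,\label{eq:cellmono}\\
&P_0(S\cap C\ne\emptyset)\le4x/M\quad\text{for every chain $C$ with one scale $x$ and one cell.}\label{eq:cellmass}
\end{align}

\paragraph{Leaders and plans.} We need one more way of building conclusive schemes. Suppose that $B\subseteq\mathcal N$ is partitioned into \emph{classes}, each of a single scale. For $j\in B$, let $Q_j$ be the part of his class that lies in $D_j$. A \emph{leader} is an adopter in $B$ with no adopter above him in his class. Let $L$ be the set of leaders, and put
\[
q_j:=P_0(j\in L),\qquad g(Z):=u\Big(\bigcup_{j\in Z}Q_j\Big).
\]
The number $q_j$ depends only on the class of $j$. The function $g$ is monotone and subadditive, and it is submodular if $u$ is. Every adopter in $B$ belongs to $Q_j$ for some leader $j$, and a chain within a class contains at most one leader. Hence
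\begin{equation}\label{eq:leader}
\val(B)\le\E_0[g(L)],\qquad\sum_{j\in C}q_j\le P_0(S\cap C\ne\emptyset)\ \text{ for every chain $C$ within a class.}
\end{equation}
A \emph{plan} is a vector $y\in\mathbb R_{\ge0}^B$ with two properties:
\begin{enumerate}[label=(P\arabic*),nosep,leftmargin=3em]
\item the set $\bigcup_{j:\,y_j>0}Q_j$ contains no inversion;
\item $\sum_{j\in C}y_j\le x/4$ for every chain $C\subseteq B$ of receivers of one scale $x$.
\end{enumerate}

\begin{lemma}\label{lem:plan}
If $y$ is a plan and $Z\subseteq B$ is a random set with $\Pr[j\in Z]\le y_j$ for all $j$, then $\E[g(Z)]\le W$.
\end{lemma}

\begin{proof}
Let $i$ belong to the set in (P1). Every $j\succeq i$ with $y_j>0$ has $x_j\le x_i$. By (P2), $\Pr[Z\cap\Up(i)\ne\emptyset]\le\sum_{x\le x_i}x/4=x_i/2<\rho_i$. So in the scheme of Lemma~\ref{lem:basic}(b), all of $\bigcup_{j\in Z}Q_j$ adopt.
\end{proof}

The next lemma handles receivers who are so skeptical that it suffices to serve one leader at a time.

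\begin{lemma}\label{lem:rare}
Let $H\subseteq\mathcal N$ and $w\ge1$. Suppose that every antichain in $H$ has at most $w$ members and that $x_i\le1/w$ for all $i\in H$. Then $H$ has a partition into classes and a random plan $y$ such that $\sum_jy_j\le1$ always, $\E[y_j]=q_j/256$ for all $j\in H$, and $\Pr[y\ne0]\le|\bigcup_{i\in H}I_i|$.
\end{lemma}

\begin{proof}
For $i\in H$, choose a half-open dyadic interval $J_i$ in the middle third of $I_i$ whose length is the largest power of two not exceeding $|I_i|/6$. Put two receivers in the same class if they have the same pair $(x_i,J_i)$. Since $|I_i|<12|J_i|$, the interval $I_i$ extends beyond $J_i$ by at most $\frac23|I_i|-|J_i|<7|J_i|$ on each side. By~\eqref{eq:leader} and Lemma~\ref{lem:interval}(b), every chain $C$ in the class $(x,J)$ satisfies $\sum_{j\in C}q_j\le32x|J|$.

Draw $U$ uniformly from $(0,1]$ and set
\[
y_j:=\frac{q_j}{256|J_j|}\,\I_{U\in J_j}.
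\]
The claims on $\E[y_j]$ and $\Pr[y\ne0]$ are immediate. Property (P1) holds because the intervals of all the receivers in question contain $U$.

For (P2), take $j\succeq i$ of the same scale with $U\in J_i\cap J_j$. By Lemma~\ref{lem:interval}(a),
\[
\tfrac13|I_j|\le U-\alpha_j\le U-\alpha_i\le\tfrac23|I_i|,\qquad\tfrac13|I_i|\le\beta_i-U\le\beta_j-U\le\tfrac23|I_j|.
\]
So $|J_i|$ and $|J_j|$ differ by a factor of at most $2$. A dyadic interval containing $U$ is determined by its length. Hence the support of $y$ meets a chain of scale $x$ in at most two classes, and the sum of $y$ over the chain is at most $2\cdot32x/256=x/4$.

Finally, $H$ is covered by the chains $H\cap\Up(i)$ of its at most $w$ minimal elements. By (P2), the sum of $y$ over each of them is at most $\sum_{x\le1/w}x/4\le1/(2w)$.
\end{proof}

\subsection{The Upper Bound in the Subadditive Case}
Lemma~\ref{lem:rare} disposes of all the scales below $1/n$. Serving the remaining scales one by one would lose a factor of $\log n$. Narrow receivers leave enough slack to serve $\log M$ scales of each cell together, provided that the chosen scales shift from cell to cell.

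\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:subadd}]
The receivers of any one depth satisfy~\eqref{eq:sample} with $\gamma=1$. So $\val([n])\le(h+1)W$, and~\eqref{eq:reduce} gives the bound in terms of $h$.

For the bound in terms of $n$, assume $n\ge16$, and let $s:=\lceil\frac12\log\log n\rceil$ and $M:=2^s$.

\medskip\noindent\textbf{Step 1: Small scales.} Apply Lemma~\ref{lem:rare} to $H:=\{i\in\mathcal N:x_i\le1/n\}$ with $w=n$. Given $y$, let $Z=\{j\}$ with probability $y_j$, and let $Z=\emptyset$ with the remaining probability. Lemma~\ref{lem:plan} gives $\sum_jy_jg(\{j\})\le W$. Averaging over $y$, we get
\[
\val(H)\le\E_0[g(L)]\le\sum_{j\in H}q_jg(\{j\})\le256W.
\]

\noindent\textbf{Step 2: Large scales.} Group the narrow receivers with $x_i>1/n$ by the value of $\lfloor(k_i-c_i)/s\rfloor$. There are at most $(\log n+M)/s+2$ groups. Fix a group $B$ and $i\in B$, and consider $j\in B\cap\Up(i)$ with $x_j>x_i$. By~\eqref{eq:cellmono}, $c_j=c_i+l$ for some $l\ge0$. The definition of the groups gives $k_j\ge k_i+l-s+1$, that is, $x_j\le2^{-l-1}Mx_i$. Summing~\eqref{eq:cellmass} over these scales and over $l$, some such $j$ adopts with $P_0$-probability at most
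\[
\sum_{l\ge0}\frac4M\cdot2^{-l}Mx_i=8x_i.
\]
Together with~\eqref{eq:doob}, this shows that $B$ satisfies~\eqref{eq:sample} with $\gamma=24$.

By~\eqref{eq:wide}, $\val([n])=O(M+(\log n)/s)\cdot W=O(\log n/\log\log n)\cdot W$. Now apply~\eqref{eq:reduce}.
\end{proof}

\subsection{The Upper Bound in the Submodular Case}
Assume now that $u$ is submodular. Different parts of the forest may then draw their plans independently, and we can afford to discard plans that conflict. The following lemma organizes this process.

Let $B$ be a set of narrow receivers. Suppose that they have \emph{ranks} $\kappa_i\in\{0,\dots,R-1\}$ such that
\begin{equation}\label{eq:rank}
\kappa_j\ge\kappa_i\quad\text{whenever }j\succeq i\text{ and }x_j\ge x_i.
\end{equation}
Partition $B$ into \emph{boxes} according to the pair $(c_i,\lfloor\kappa_i/M\rfloor)$. Suppose that each box is partitioned into classes and, separately, into \emph{units}. Each unit $H$ has a \emph{top} $\tau_H\in[n]$ with $H\subseteq D_{\tau_H}$, and different units of a box have different tops. We say that $H'$ is \emph{above} $H$ if they lie in the same box and $\tau_{H'}\succ\tau_H$.

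\begin{lemma}\label{lem:glue}
In this setting, suppose that each unit $H$ has a random plan $y^H$, supported on $H$, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item $\sum_jy^H_j\le1$ always, and $\E[y^H_j]\ge q_j/1024$ for all $j\in H$;
\item $\sum_{H'\text{ above }H}\Pr[y^{H'}\ne0]\le1/2$.
\end{enumerate}
Then $\val(B)\le2050\,(M+R/M)\,W$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Strips.} Partition $B$ into \emph{strips} according to $c_i+\lfloor\kappa_i/M\rfloor$. There are at most $M+R/M$ strips, and each is a union of boxes. It thus suffices to show that $\val(B)\le2050W$ when $B$ is a single strip. If $j\succeq i$ and $x_j\ge x_i$, then by~\eqref{eq:cellmono} and~\eqref{eq:rank} both summands are at least as large for $j$ as for $i$. So, within a strip, such a pair lies in one box. In particular, this applies to every inversion and to every chain of one scale.

\medskip\noindent\textbf{Step 2: Merging the plans.} Independently for each unit $H$, draw $y^H$. Then let $Z_H=\{j\}$ with probability $y^H_j$, and let $Z_H=\emptyset$ with the remaining probability. Say that $H$ \emph{survives} if all the units above it drew the zero plan. Let $Z$ be the union of all the sets $Z_H$, and let $Z'$ be their union over the surviving units.

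Two surviving units of one box with nonzero plans have incomparable tops. Since the hierarchy is a forest, no receiver in the subtree of one top is comparable to a receiver in the subtree of the other. Also, for $j\in H$, the set $Q_j$ lies in the box of $H$ and in $D_{\tau_H}$. By Step~1, a violation of (P1) or (P2) by the sum of the surviving plans would therefore be a violation by one of them. So this sum is a plan. Applying Lemma~\ref{lem:plan} conditionally on all the plans gives $\E[g(Z')]\le W$.

\medskip\noindent\textbf{Step 3: The value of the merged plan.} Order the units by nonincreasing depth of their tops, so that the units above $H$ come after $H$. Let $Z_{<H}$ be the union of the sets drawn by the units before $H$, and write $g(A\mid A'):=g(A\cup A')-g(A')$. The survival of $H$ is independent of $(Z_H,Z_{<H})$, and it has probability at least $1/2$ by (ii). By submodularity,
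\[
\E[g(Z')]\ge\sum_H\E\big[\I_{H\text{ survives}}\cdot g(Z_H\mid Z_{<H})\big]\ge\tfrac12\E[g(Z)].
\]
Now draw $L$ under $P_0$, independently of $Z$. We have $g(L)\le g(Z)+\sum_{j\in L}g(\{j\}\mid Z)$. Using (i) and the independence of $Z_H$ and $Z_{<H}$,
\[
\E_0[g(L)]\le\E[g(Z)]+1024\sum_H\sum_{j\in H}\Pr[Z_H=\{j\}]\,\E\big[g(\{j\}\mid Z_{<H})\big]=1025\,\E[g(Z)].
\]
With~\eqref{eq:leader}, this gives $\val(B)\le2050W$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:submod}]
We apply Lemma~\ref{lem:glue} three times. In the first two applications, every receiver $j$ is a unit and is its own top. His plan sets $y_j=x_j/4$ with probability $q_j/(8x_j)$, and is zero otherwise. This is well defined because $q_j\le\rho_j\le x_j$. It is a plan because $Q_j$ has one scale, and it satisfies (i).

\medskip\noindent\textbf{Step 1: Ranking by depth.} Let $B$ consist of all the narrow receivers, with singleton classes, and let $\kappa_i$ be $h$ minus the depth of $i$. Fewer than $M$ units are above any unit, and $q_j\le4x_j/M$ by~\eqref{eq:cellmass}. So (ii) holds. With $R=h+1$ and $M=\lceil\sqrt{h+1}\,\rceil$, Lemma~\ref{lem:glue} and~\eqref{eq:wide} give $\val([n])=O(\sqrt h)\cdot W$.

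For the bound in terms of $n\ge2$, let instead $K:=\lceil\sqrt{\log n}\,\rceil$ and $M:=\lceil\sqrt K\,\rceil$.

\medskip\noindent\textbf{Step 2: Ranking by scale.} Let $B_1$ consist of the narrow receivers with $k_i<K$. The ranks $\kappa_i:=K-1-k_i$ satisfy~\eqref{eq:rank}. Put two receivers in the same class if they have the same scale and the same cell. A box then consists of at most $M$ classes. By~\eqref{eq:leader} and~\eqref{eq:cellmass}, the sum of $q_j/(8x_j)$ over a chain within a class is at most $1/(2M)$. So (ii) holds, and $\val(B_1)=O(\sqrt K)\cdot W$.

\medskip\noindent\textbf{Step 3: Ranking by subtree size.} Let $B_2$ consist of the narrow receivers with $k_i\ge K$. For every $i\in[n]$, let
\[
\kappa_i:=\lfloor(\log|D_i|)/K\rfloor\in\{0,\dots,K\}.
\]
These ranks are nondecreasing towards the roots, so they satisfy~\eqref{eq:rank}. Let $\tau(i)$ be the highest member of $\Up(i)$ that has rank $\kappa_i$. A unit consists of the receivers $i\in B_2$ with a given cell and a given $\tau(i)$, which is its top.

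Consider a unit $H$ of rank $\kappa$. The members of an antichain in $H$ have disjoint subtrees of size at least $2^{K\kappa}$. These lie in the subtree of $\tau_H$, whose size is less than $2^{K(\kappa+1)}$. So Lemma~\ref{lem:rare} applies to $H$ with $w=2^K$. Use the classes that it provides. Let $y^H$ be its random plan with probability $1/4$, and zero otherwise. Then (i) holds. Since $H$ has a single cell, $\Pr[y^H\ne0]\le\frac14\cdot\frac2M$. A path to a root contains at most one top of each rank, so at most $M$ units are above $H$, and (ii) holds. Thus $\val(B_2)=O(\sqrt K)\cdot W$.

By~\eqref{eq:wide}, $\val([n])=O(\sqrt K)\cdot W=O((\log n)^{1/4})\cdot W$. Both bounds now follow from~\eqref{eq:reduce}.
\end{proof}

\subsection{Matching Lower Bounds}\label{sub:lower}
In both constructions, the sender announces a uniformly random color to everybody in the good state. In the bad state, she imitates different colors in different parts of the forest. A conclusive scheme has only one good-state outcome to imitate, so it must decide in advance which receivers on each path to serve. We describe instances for a sequence of sizes. The other sizes follow by adding isolated receivers that do not affect $u$.

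\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:submod}]
\textbf{Step 1: The instance.} Let $m\ge2$ and $\mu=1/m$. Take a complete $\Delta$-ary tree of depth $m^2$, where $\Delta:=2m\cdot2^{2m^2}$. It has $n=2^{O(m^4)}$ receivers. The root has persuasion level $0$. Write each depth $d\ge1$ as $d=(c-1)m+l$ with $c,l\in[m]$. The receivers of depth $d$ have \emph{color} $c$ and persuasion level $\rho(d):=2^{l-2cm}$. Let $\ell_d:=\Delta\rho(d)/(2m)$, which is a positive integer, and define
\[
u(S):=\sum_{d=1}^{m^2}\frac1{\Delta^{d-1}}\sum_{v\text{ of depth }d-1}u_v(S),\qquad u_v(S):=\min\Big\{1,\frac{|S\cap\text{children}(v)|}{\ell_d}\Big\}.
\]
This function is monotone and submodular, and $u\le m^2$. It suffices to show that $V^*/\Vc=\Omega(m)$.

\medskip\noindent\textbf{Step 2: A scheme with false alarms.} In state $1$, send one uniformly random color to everybody. In state $0$, process the tree from the root down. Each unpainted receiver of depth $d-1$ \emph{picks} $\ell_d$ of his children uniformly at random, and the whole subtree of each picked child is painted with that child's color. Painted receivers are sent their paint, and the others are sent $\bot$.

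A given receiver of depth $d$ and color $c$ is picked with probability at most $\rho(d)/(2m)$. When picked, he sees only the signal $c$. In state $0$, this view requires that he or an ancestor of color $c$ be picked. By a geometric sum, this has probability at most $\rho(d)/m$. In state $1$, the view has probability $1/m$. Hence picked receivers adopt, and $u_v(S)=1$ for every unpainted $v$. Each $v$ is painted with probability at most $\sum_d\rho(d)/(2m)\le1/2$. So $V^*\ge(1-\mu)m^2/2\ge m^2/4$.

\medskip\noindent\textbf{Step 3: Conclusive schemes.} Fix a conclusive scheme, and let $\theta_c:=2^{-(2c+1)m}$. A receiver $i$ of color $c$ satisfies $2^m\theta_c\le\rho_i\le\theta_{c-1}$. Call him \emph{tuned} if $\theta_c<r_i\le\theta_{c-1}$, and regard the root as untuned. By Lemma~\ref{lem:basic}(a), an untuned receiver $i$ adopts in state $0$ with probability at most $2^{-m}\rho_i$. So if a fraction $\varphi_v$ of the children of $v$ are tuned, then
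\[
\E_0[u_v(S)]\le\min\{1,\ 2m\varphi_v+2m2^{-m}\}\le\I_{v\text{ tuned}}+2m\,\varphi_v\,\I_{v\text{ untuned}}+2m2^{-m}.
\]
Along a path from the root to a leaf, pass rates are nondecreasing, whereas the ranges $(\theta_c,\theta_{c-1}]$ move down. The tuned receivers on the path therefore have one color and are consecutive. In particular, there are at most $m$ of them, and the path steps from an untuned to a tuned receiver at most once. The weight of $u_v$ in $u$ is the probability that a uniformly random path visits $v$. Consequently,
\[
\E_0[u(S)]\le m+2m+2m^32^{-m}\le3m+8.
\]
State $1$ contributes at most $\mu m^2=m$, so $\Vc\le4m+8$.
\end{proof}

An XOS utility can also reward coordination between the colors. This makes short disjoint chains sufficient.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:subadd}]
\textbf{Step 1: The instance.} Let $m\ge2$ be a power of two, $\mu=1/m$ and $\delta:=m^{-3}$. For $c\in[m]$, let $p_c:=\delta^c/m$. Let $F$ be a field with $1/p_m=m^{3m+1}$ elements, and fix disjoint sets $F_1,\dots,F_m\subseteq F$ with $|F_c|=p_c|F|$. For every $z=(z_1,z_2)\in F^2$, create a chain $(z,1)\succ\dots\succ(z,m)$ in which $(z,c)$ has persuasion level $\delta^c$. Then $n=m^{6m+3}$ and $h=m-1$, so it again suffices to show that $V^*/\Vc=\Omega(m)$.

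For $a\in F$, let $C_{a,c}:=\{z:z_1+az_2\in F_c\}$. For a fixed $c$ and a uniformly random $z$, the events $z\in C_{a,c}$, $a\in F$, are pairwise independent and have probability $p_c$. The sender has the XOS utility
\[
u(S):=\max_{a\in F}\ \sum_{c=1}^m\frac{|\{z\in C_{a,c}:(z,c)\in S\}|}{|C_{a,c}|}\ \le\ m.
\]

\noindent\textbf{Step 2: A scheme with false alarms.} In state $1$, send one uniformly random $c\in[m]$ to everybody. In state $0$, draw $a\in F$ uniformly. Send $c$ to the whole chain $z$ if $z\in C_{a,c}$, and send $\bot$ if there is no such $c$. A chain with $z_2\ne0$ gets $c$ with probability $p_c$ in state $0$ and $1/m$ in state $1$, so $(z,c)$ adopts on this signal. Such chains form at least half of every $C_{a,c}$. Hence $V^*\ge(1-\mu)m/2\ge m/4$.

\medskip\noindent\textbf{Step 3: Conclusive schemes.} Fix a conclusive scheme. Call $(z,c)$ \emph{tuned} if his pass rate lies in $(\delta^{c+1},\delta^c]$, and let $\varphi_c$ be the fraction of chains in which he is. Pass rates are nondecreasing in $c$, so each chain has at most one tuned receiver, and $\sum_c\varphi_c\le1$. An untuned receiver $(z,c)$ adopts in state $0$ with probability at most $\delta^{c+1}=p_c/m^2$.

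Let $a(S)$ be a maximizer in the definition of $u(S)$, and let $\pi_a:=P_0(a(S)=a)$. Then $\E_0[u(S)]=\sum_{a,c}v_{a,c}$, where
\[
v_{a,c}:=\frac1{p_c}\,\E_z\Big[\I_{z\in C_{a,c}}\cdot P_0\big(a(S)=a,\ (z,c)\in S\big)\Big]\le\min\{\pi_a,\delta^c\}.
\]
First consider the pairs with $\pi_a>\delta^{c+1}$. For a fixed $a$, the smallest such $c$ contributes at most $\pi_a$. The larger ones have $\delta^c<\pi_a$, and together they contribute at most $2\pi_a$. So all these pairs contribute at most $3$.

For the remaining pairs, fix $c$ and let $w_c(z):=p_c^{-1}\sum_{a:\,\pi_a\le\delta^{c+1}}\pi_a\I_{z\in C_{a,c}}$. The mean of $w_c$ is at most $1$. By pairwise independence, its variance is at most $\delta^{c+1}/p_c=m^{-2}$. Separating the tuned receivers from the untuned ones and using the Cauchy--Schwarz inequality,
\[
\sum_{a:\,\pi_a\le\delta^{c+1}}v_{a,c}\le\E_z\big[w_c(z)\,\I_{(z,c)\text{ tuned}}\big]+m^{-2}\le\varphi_c+m^{-1}+m^{-2}.
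\]
The sum over $c$ is at most $3$. State $1$ contributes at most $\mu m=1$, so $\Vc\le7$.
\end{proof}

\section{The Supermodular and the Symmetric Cases}\label{sec:general}
When the receivers are complements, one lenient supervisor already gives the largest possible price.

\begin{proposition}\label{pro:general}
Under any hierarchy, $V^*\le n\Vc$. For every $n\ge2$, there are instances on a tree of depth $1$, with a utility that is both symmetric and supermodular, in which $V^*/\Vc$ is arbitrarily close to $n$.
\end{proposition}

In the tight instance, a small probability of false alarms keeps the supervisor adopting whatever his subordinates see. Without false alarms, he adopts only when all of them pass. The proof is in Appendix~\ref{app:general}. In particular, the efficiently computable optimal schemes of~\cite{Zab} for symmetric utilities can outperform every conclusive scheme by a factor approaching $n$.

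\section{Conclusions and Future Work}\label{sec:conc}
In a forest, the worst-case value of false alarms depends sharply on the sender's objective: it is constant for modular utilities, of order $(\log n)^{1/4}$ for submodular ones, of order $\log n/\log\log n$ for subadditive ones, and linear in general. We did not optimize the constants, and the exact modular constant in $[2,e+1]$ remains open. Our submodular and subadditive constructions start from a given scheme, and we have not shown that they can be carried out in polynomial time. They also use the fact that the superiors of a receiver form a chain. It would be interesting to find the corresponding prices when information flows down the organization, or along an arbitrary partial order.

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
\begin{proof}
(a) The passing view of $i$ has probability $1$ in state $1$ and $r_i$ in state $0$. Every other view reveals that $\omega=0$. If $j\succeq i$, the view of $j$ contains that of $i$.

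(b) In state $1$, send $1$ to everybody. In state $0$, send $1$ to $\bigcup_{j\in Z}D_j$ and $0$ to the others. For the second claim, take $Z=\{i:X\le r_i\}$ with $X$ uniform on $(0,1]$.

(c) The first claim follows from (a). For the second, take a scheme with no false alarms, and let $T$ be the set of receivers who adopt with positive probability. Suppose that $j$ adopts in state $0$. By~\eqref{eq:obey}, his view has positive probability in state $1$, and hence so does the view of every $i\preceq j$. Thus all of $T\cap D_j$ adopt. It follows that $P_0(S\cap\Up(i)\ne\emptyset)=P_0(i\in S)\le\rho_i$ for every $i\in T$. Apply (b) with $Z$ distributed as $S$ under $P_0$. In the resulting scheme, all of $T$ adopt in state $1$ and all of $Z$ adopt in state $0$.
\end{proof}

\section{Proof of Proposition~\ref{pro:mod}}\label{app:mod}
\begin{proof}
Write $u(S)=\sum_{i\in S}\lambda_i$. By Lemma~\ref{lem:basic},
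\begin{equation}\label{eq:modular}
\Vc=\sup\Big\{\sum_i\lambda_i\big(\mu+(1-\mu)r_i\big)\I_{r_i\le\rho_i}\ :\ r\in[0,1]^n,\ r_j\le r_i\text{ for all }j\succeq i\Big\}.
\end{equation}

\noindent\textbf{The upper bound.} Fix any scheme. In state $1$, let $\Lambda_i:=P_0(\sigma)/P_1(\sigma)$, where $\sigma$ is the view of $i$, and let $Y$ be an independent uniform variable on $(0,1]$. Then
\[
\Phi_i(x)=\E_1\big[\max\{0,1-\Lambda_i/x\}\big]=\Pr[\Lambda_i/Y\le x].
\]
Draw $U$ uniformly from $(0,1)$ and let $r_i:=\min\{1,\ e^{-1}\inf\{x>0:\Phi_i(x)\ge U\}\}$. Since $\Phi_j\ge\Phi_i$ for $j\succeq i$, this vector is always feasible in~\eqref{eq:modular}. Moreover, $r_i$ is distributed as $\min\{1,\Lambda_i/(eY)\}$.

Suppose that $\rho_i\le1$, that is, $t_i\ge\mu$. If $\Lambda_i\le\rho_i$ and $Y\ge1/e$, then $\Lambda_i/(eY)\le\rho_i\le1$. Hence
\begin{align*}
\E\big[(\mu+(1-\mu)r_i)\I_{r_i\le\rho_i}\big]&\ge\E_1\Big[\I_{\Lambda_i\le\rho_i}\int_{1/e}^1\Big(\mu+(1-\mu)\frac{\Lambda_i}{ey}\Big)dy\Big]\\
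&=\Big(1-\frac1e\Big)\mu P_1(i\in S)+\frac1e(1-\mu)P_0(i\in S)\ \ge\ \frac1e\Pr[i\in S].
\end{align*}
So the receivers with $\rho_i\le1$ contribute at most $e\Vc$ to the value of the scheme. The others contribute at most $\Vc$, because they all adopt when nothing is revealed.

\medskip\noindent\textbf{The algorithm.} Let $z_1<\dots<z_m$ be the distinct numbers among $1$ and $\min\{1,\rho_i\}$, $i\in[n]$. Rounding each $r_i$ up to the nearest $z_l$ preserves feasibility in~\eqref{eq:modular} and does not lower the objective. On rounded vectors, the objective is affine in the binary variables $\xi_{i,l}:=\I_{r_i\ge z_l}$, $l\ge2$. The constraints become $\xi_{i,l+1}\le\xi_{i,l}$, and $\xi_{j,l}\le\xi_{i,l}$ for $j\succeq i$. Maximizing a linear function of binary variables under such implications is the maximum closure problem, which reduces to one minimum cut~\cite{Pic}.

\medskip\noindent\textbf{The lower bound.} Let $\mu=\varepsilon^2$. A root of weight $1$ and persuasion level $1/\varepsilon$ oversees a leaf of weight $1/\varepsilon$ and persuasion level $\varepsilon$. The scheme of Appendix~\ref{app:general} for $n=2$ has value at least $(1-\mu)(2-\varepsilon)$. In a conclusive scheme, either the leaf never adopts or both pass rates are at most $\varepsilon$. So $\Vc\le1+O(\varepsilon)$.
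\end{proof}

\section{Proof of Proposition~\ref{pro:general}}\label{app:general}
\begin{proof}
Number the receivers so that $t_1\le\dots\le t_n$. By Markov's inequality, receiver $i$ adopts with probability at most $\min\{1,\mu/t_i\}$. Considering the adopter with the largest index, we get $V^*\le\sum_i\min\{1,\mu/t_i\}\,u([i])$. Now let all the receivers pass together, with pass rate $\min\{1,\rho_i\}$. Then all of $[i]$ adopt with probability $\mu+(1-\mu)\min\{1,\rho_i\}=\min\{1,\mu/t_i\}$. So each summand is at most $\Vc$.

For tightness, let $\varepsilon\le1/2$ and $\mu=\varepsilon^n$. A root with persuasion level $1/\varepsilon$ oversees leaves $k=1,\dots,n-1$ with persuasion levels $\varepsilon^k$. Let $u(S):=\varepsilon^{1-|S|}$ for $S\ne\emptyset$. This is a convex function of $|S|$, so it is symmetric and supermodular.

In state $0$, draw $X$ uniformly from $(0,1]$. Send $1$ to leaf $k$ if $X\le(1-\varepsilon)\varepsilon^k$, and send him $0$ otherwise. In state $1$, send $1$ to all the leaves with probability $1-\varepsilon$, and otherwise proceed as in state $0$. The root gets a constant signal. Since $P_0\le P_1/\varepsilon$, the root always adopts, and each leaf adopts on the signal $1$. Therefore
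\[
\E_0[u(S)]\ge1+\sum_{k=1}^{n-1}(\varepsilon^{-k}-\varepsilon^{1-k})(1-\varepsilon)\varepsilon^k\ge(1-\varepsilon)^2n.
\]

Now take a conclusive scheme, let $T:=\{i:r_i\le\rho_i\}$, and consider state $0$. If the root adopts, then everybody passes and $S=T$. This has probability at most $\varepsilon^{|T|-1}$, because for $|T|\ge2$ the set $T$ contains a leaf of index at least $|T|-1$. So this event contributes at most $1$. The event that the root rejects and $k$ is the largest adopting leaf has probability at most $\varepsilon^k$ and utility at most $\varepsilon^{1-k}$. Finally, state $1$ contributes at most $\mu\varepsilon^{1-n}=\varepsilon$. Hence $\Vc\le1+n\varepsilon$, and $V^*/\Vc\to n$ as $\varepsilon\to0$.
\end{proof}

\end{document}
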